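\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Ls{\mathcal{L}}
\def\Rs{\mathcal{R}}
\def\M{\mathcal{M}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sD{\mathsf{D}}
\def\sW{\mathsf{W}}
\def\zt{\tilde z}
\def\one{\mathbf{1}}
\newcommand{\pn}[1]{[\![#1]\!]}

\begin{document}
\title{\bf Random Labels Take $n/\gamma$ Epochs to Memorize:\\
A Tight Horizon for SGD under the Polyak--\L ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model trained on noisy labels usually learns the clean labels long before it memorizes the wrong ones. We determine, up to logarithmic factors, how long this stage is guaranteed to last. Consider SGD with step size $\widetilde\Theta(1/n)$ on $n$ examples, a fraction $\gamma$ of which carry random labels. The model is smooth and non-convex, and its excess population risk satisfies the Polyak--\L ojasiewicz condition. No condition is placed on the empirical landscape or on the iterates. We prove that the predictions converge to within $\widetilde O(\sqrt{\gamma/n})$ of the regression function and stay there for $\widetilde\Omega(n/\gamma)$ epochs. The number of parameters enters only through its logarithm. We then construct a model with the same properties on which, within $\widetilde O(n/\gamma)$ epochs, SGD fits every wrong label and its test accuracy falls to chance. For a budget of $K$ epochs, the worst-case phase transition in the noise rate is therefore at $\gamma=\widetilde\Theta(n/K)$.
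\end{abstract}

\section{Introduction}
Large training sets contain wrong labels, and large models can fit all of them~\citep{zhang}. Gradient training nevertheless tends to fit the correct labels first~\citep{arpit,liu}. Xu, Qian, Li and Jin~\citep{xu} proposed to explain this without reference to an architecture, using smoothness and the Polyak--\L ojasiewicz (PL) condition on the population risk. They singled out two phenomena. In {\bf clean data first}, the model learns the true labeling although a fraction $\gamma$ of the labels is random. In the {\bf phase transition}, further training is safe when $\gamma$ is small and can be harmful when $\gamma$ is large. Their treatment of the first epoch uses the independence of the iterate and the next example. For later epochs they assume that the iterates remain in a set with sparse residuals, and they prove no converse. This leaves the main question open: once examples are reused, for how long does the model keep to the clean labels?

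Existing techniques do not reach far into this regime. Uniform convergence of gradients needs more examples than parameters~\citep{mei}. For non-convex losses, the stability argument of~\citep{hardt} loses a factor exponential in the sum of the step sizes. With the step size of~\citep{xu}, it is vacuous after a constant number of epochs. The refinement in~\citep{kuz} uses a Lipschitz Hessian, but concerns rapidly decaying steps. The bounds of~\citep{charles,lei} assume that the \emph{empirical} risk is PL, which does not follow from the population condition. Long-time results are available for specific structures, including wide shallow networks~\citep{lso,richards}, single-index models~\citep{han} and kernels~\citep{bonc}. A separation between the time scales of learning and overfitting in two-layer networks was derived by mean-field methods in~\citep{mu}. Without smoothness, SGD can overfit in its second epoch even on convex losses~\citep{vansover}.

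We show that the answer is $\widetilde\Theta(n/\gamma)$ epochs for a sample of size $n$.\footnote{$\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(nd)$, where $d$ is the number of parameters.} Up to that horizon, every model satisfying Assumption~\ref{ass} keeps excess risk $\widetilde O(\gamma/n)$ and rejects every wrong label (Theorem~\ref{thm:upper}). Within a polylogarithmic factor beyond it, some such model memorizes all wrong labels and loses its test accuracy (Theorem~\ref{thm:lower}). For comparison, even for convex losses, the general stability bound of~\citep{hardt} grows linearly with the number of epochs and is of constant order after $n$ of them.

Both proofs build on earlier ideas. The minimizers of a PL function form a manifold~\citep{rebjock}, and label noise that is redrawn at each step moves SGD along such a manifold on the time scale $\eta^{-2}$, where $\eta$ is the step size~\citep{blanc,lwa}. Our labels are drawn once, so their effect could accumulate coherently and reinforce itself. We show that this cannot happen on a shorter time scale. The argument alternates between stability of the iterate and concentration at the iterate~\citep{fv,bkz}. To keep failure probabilities from multiplying, we convert stability with high probability into stability for all samples, adapting the repair of Lipschitz functions in~\citep{jha}. The lower bound stores the sample in the iterate, as in~\citep{amir,schliserman,vansover}, and uses a chain of coordinates in the manner of~\citep{carmon}. Here this must be done with bounded derivatives and a globally PL risk.

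\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear map.

Inputs $x$ are drawn from a distribution $\mathcal P$ and have true labels $y(x)\in\{\pm1\}$. The training set consists of $n$ independent examples $\zeta_i=(x_i,\tilde y_i)$. With probability $1-\gamma$ we have $\tilde y_i=y(x_i)$, and otherwise $\tilde y_i$ is a uniformly random sign. A label is thus \emph{flipped} with probability $\gamma/2$. For a model $f(x;\theta)$ with $\theta\in\R^d$, put
\[
\xi=\tilde y-(1-\gamma)y(x),\qquad h(x;\theta)=f(x;\theta)-(1-\gamma)y(x),\qquad \Rs(\theta)=\tfrac12\E\,h(x;\theta)^2 .
\]
The variable $y(x)\xi\in\{\gamma,\gamma-2\}$ has mean zero and is independent of $x$.

The population objective of~\citep{xu} is $\Ls=(1-\gamma)\Ls_a+\gamma\Ls_b$, with $\Ls_a=\frac12\E(f-y)^2$ and $\Ls_b=\frac12\E f^2$. It equals $\Rs+\gamma(1-\gamma)/2$. The bounds of~\citep{xu} are stated for $\Ls_a$, but $\Ls_a=\gamma^2/2$ wherever $\Rs=0$. We therefore measure progress by $h$ and $\Rs$, and we use none of those bounds.

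SGD starts at a fixed $\theta_0$ and iterates
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\eta\,\big(f(x_{i_t};\theta_t)-\tilde y_{i_t}\big)\nabla f(x_{i_t};\theta_t).
\end{equation}
Each epoch consists of $n$ steps and visits every example once. The orders are arbitrary but independent of the data. This covers cyclic passes, a single shuffle and random reshuffling.

\begin{ass}\label{ass}
There are constants $B\ge1$ and $0<\mu\le1$ such that:
\begin{itemize}
\item[(i)] $f(x;\cdot)$ is $C^6$, $|f(x;\theta_0)|\le B$, and $\|\nabla^kf(x;\theta)\|\le B$ for all $x$, $\theta$ and $1\le k\le6$;
\item[(ii)] the PL condition $\|\nabla\Rs(\theta)\|^2\ge2\mu\Rs(\theta)$ holds for all $\theta$.
\end{itemize}
\end{ass}

Let $\M=\{\Rs=0\}$. By (ii), gradient flow from $\theta$ converges to $\M$ along a path of length at most $\sqrt{2\Rs(\theta)/\mu}$. This gives the standard error bound~\citep{karimi}
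\begin{equation}\label{eb}
\mathrm{dist}(\theta,\M)\le\|\nabla\Rs(\theta)\|/\mu .
\end{equation}
Since $\M$ is separable and $h(x;\cdot)$ is continuous, there is a set $\mathcal X$ of inputs of probability one on which $h(x;\cdot)$ vanishes on all of $\M$. We take $\mathcal X$ as the input space, so that $|h(x;\theta)|\le B\,\mathrm{dist}(\theta,\M)$.

\section{Main Results}
We begin with the duration of the clean stage and then show that it is optimal.

\subsection{Clean data first, for $n/\gamma$ epochs}
\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $A\ge1$, and put $\Lambda=\log(nd)$. There are an absolute constant $c_0$ and a constant $C_0=C_0(A,B,\mu)$ with the following property. Suppose that $n\ge C_0$, $\gamma n\ge\Lambda^{C_0}$ and $1/n\le\eta\le A\log n/n$. Then, with probability at least $1-1/n$,
\[
\sup_{x\in\mathcal X}\big|f(x;\theta_t)-(1-\gamma)y(x)\big|\le C_0e^{-\mu\eta t/3}+\Lambda^{c_0}\sqrt{\frac\gamma n}
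\qquad\text{for all }t\le\frac{n^2}{\gamma\Lambda^{c_0}} .
\]
\end{thm}

\noindent{\bf Remark.} Take $\eta=3\log n/(\mu n)$, which has the order used in~\citep{xu}. From the end of the first epoch until epoch $n/(\gamma\Lambda^{c_0})$, we have $\Rs(\theta_t)=\widetilde O(\gamma/n)$. If the bound is below $1-\gamma$, the classifier $\mathrm{sign}f$ has zero test error throughout. The bound also applies to the training inputs, so the examples with $|f(x_i;\theta_t)-\tilde y_i|>1$ are exactly the flipped ones. The proof uses Assumption~\ref{ass} only within distance one of the path of gradient descent on $\Rs$.

\subsection{Phase transition for $\gamma$}
\begin{thm}\label{thm:lower}
There are absolute constants $B,\mu$ with the following property. Let $A\ge1$, $n\ge n_0(A)$, $(\log n)^{10}/n\le\gamma<1$ and $1/n\le\eta\le A\log n/n$. There are a distribution, a model with $d=O(n^3\log n)$ and a point $\theta_0$ satisfying Assumption~\ref{ass} such that, for any choice of the epoch orders, with probability at least $1/3$ some $t\le n^2(\log n)^6/\gamma$ satisfies
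\[
\mathrm{sign}f(x_i;\theta_t)=\tilde y_i\ \text{ for all }i\le n,
\qquad
\Pr_{x\sim\mathcal P}\big[\mathrm{sign}f(x;\theta_t)\ne y(x)\big]\ge\frac12-\frac1{n^2}.
\]
\end{thm}

\noindent{\bf Remark.} Fix a budget of $K$ epochs and consider models of polynomial size, with $\gamma$ in the range of both theorems. If $\gamma$ is below $n/K$ by a polylogarithmic factor, the whole run is safe for every admissible model. If $\gamma$ is above $n/K$ by such a factor, some admissible model memorizes completely. The transition is thus governed by $\gamma K/n$. It is a worst-case statement, and a particular model may be safe for longer.

\section{Proofs}
\subsection{Two probabilistic lemmas}
Let $S=(S_1,\dots,S_m)$ have independent coordinates. Let $S^j$ be $S$ with $S_j$ replaced by an independent copy. A function of $S$ is \emph{$\beta$-stable} if \emph{every} change of one coordinate changes it by at most $\beta$ in norm.

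The first lemma is a matrix form of the moment bound of~\citep{bkz}, with their proof. See~\citep{nguyen} for concentration of stable functions in Hilbert space.

\begin{lem}\label{lem:conc}
Let $g_1(S),\dots,g_m(S)$ be matrices with at most $d$ rows and columns. Suppose that $\|g_j\|\le\alpha$, that $\E_{S_j}g_j=0$, and that $g_j$ is $\beta$-stable in the coordinates other than $j$. For $p\ge2+\log d$, with probability at least $1-e^{-p}$,
\[
\Big\|\sum_jg_j\Big\|\le C\big(\alpha\sqrt{pm}+\beta pm\log(2m)\big),
\]
where $C$ is an absolute constant.
\end{lem}
\begin{proof}
Let $\|Y\|_p=(\E\|Y\|_{\mathcal S_p}^p)^{1/p}$, where the Schatten norm satisfies $\|Y\|\le\|Y\|_{\mathcal S_p}\le e\|Y\|$. Matrix martingale differences obey $\|\sum_kY_k\|_p^2\le(p-1)\sum_k\|Y_k\|_p^2$ for $p\ge2$~\citep{ricard}.

Pad $m$ to a power of two. Let $g_j^l$ be $g_j$ averaged over the coordinates other than $j$ in the dyadic block of size $2^l$ that contains $j$. At the top level the terms are independent and centered, so their sum has norm at most $e\alpha\sqrt{pm}$. Revealing the sibling block one coordinate at a time gives $\|g_j^l-g_j^{l+1}\|_p\le e\beta\sqrt{p2^l}$. Given the coordinates outside a block of size $2^l$, these differences are independent and centered as $j$ ranges over that block. Their sum therefore has norm at most $e\beta p2^l$. Sum over blocks and levels and apply Markov's inequality.
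\end{proof}

\begin{lem}[Repair]\label{lem:repair}
Let $a>0$ and $p\ge1$, and let $F(S)\in\R^D$ satisfy $\|F\|\le\Gamma a$. Put $q=\max_j\Pr[\|F(S)-F(S^j)\|>a]$. There is a $5\sqrt p\,a$-stable function $\widehat F$ with
\[
\Pr[\widehat F\ne F]\le16\,mD\Gamma\,(q+e^{-p}).
\]
\end{lem}
\begin{proof}
Put $b=a\sqrt{2p}$. For a bounded scalar function $\phi$, let $V_j(\phi)=\E(|\phi(S)-\phi(S^j)|-b)_+$. Define $T_j\phi$ by fixing the other coordinates and clipping $S_j\mapsto\phi$ to $[c-b,c+b]$, where $c$ is the smallest solution of
\[
\E_{S_j}(\phi-c-b)_+=\E_{S_j}(c-b-\phi)_+ .
\]
One of the events $\{\phi\le c\}$ and $\{\phi\ge c\}$ has conditional probability at least $1/2$. Hence $\E|T_j\phi-\phi|\le4V_j(\phi)$.

The map $T_j$ preserves pointwise order and conditional means, and it commutes with adding constants. In particular it does not increase sup-norm distances. Also, by the argument of Crandall and Tartar~\citep{crandall}, for two functions $\phi,\psi$ of $S_j$,
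\[
\E(T_j\phi-T_j\psi-b)_+\le\E\big[T_j\max(\phi,\psi+b)-T_j(\psi+b)\big]=\E(\phi-\psi-b)_+ .
\]
So $T_j$ increases neither $V_k$ nor the stability constant in a coordinate $k\ne j$. It follows that $\tilde\phi=T_m\cdots T_1\phi$ is $2b$-stable and that $\E|\tilde\phi-\phi|\le4\sum_jV_j(\phi)$.

Apply this to $\phi_g=\langle g,F\rangle$, with $g$ uniform on $\{\pm1\}^D$. Hoeffding's inequality gives $\E_gV_j(\phi_g)\le2\sqrt D\,\Gamma a(q+2e^{-p})$. The function $\widetilde F=\E_g[g\tilde\phi_g]$ is $2b$-stable, because $\E_g|\langle g,v\rangle|\le\|v\|$. Since $F=\E_g[g\phi_g]$, we have $\E\|\widetilde F-F\|\le8mD\Gamma a(q+2e^{-p})$.

Finally let $\widehat F$ be $\widetilde F$ plus the projection of $F-\widetilde F$ onto the ball of radius $a$. It is $(2b+2a)$-stable, and it equals $F$ unless $\|F-\widetilde F\|>a$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
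Condition on the epoch orders. Constants $C,c$ depend only on $A,B,\mu$. Put
\[
\sigma=\sqrt{\gamma/n},\qquad\nu=1/\sqrt{\gamma n},\qquad L=\Lambda^{12},\qquad p=\lceil C_1\Lambda\rceil .
\]
Thus $\sigma=\gamma\nu$ and $\sigma\nu=1/n$. By taking $C_0$ large, we may assume that $\Lambda$ exceeds any given constant and that $\nu$ is below any given negative power of $L$.

Call an event \emph{likely} if it fails with probability at most $(nd)^{c_1}e^{-p}$, for an absolute constant $c_1$ that does not depend on $C_1$. The value of $c_1$ will increase only a bounded number of times. At the end we take $C_1=c_1+2$.

\paragraph{Step 1: slow and fast coordinates.}
Let $\bar\theta_t$ be gradient descent on $\Rs$ from $\theta_0$ with step $\eta$. We have $\|\nabla\Rs\|\le B\sqrt{2\Rs}$ and $\|\nabla^2\Rs\|\le B^2+B\sqrt{2\Rs}$. The descent lemma and the PL condition give $\Rs(\bar\theta_t)\le Ce^{-\mu\eta t}$. Hence $\bar\theta_t$ converges to some $\theta_*\in\M$, and
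\begin{equation}\label{pop}
\|\bar\theta_t-\theta_*\|\le Ce^{-\mu\eta t/2}.
\end{equation}
The Hessian $\nabla^2\Rs(\theta_*)=\E\nabla h\nabla h^\top$ has trace at most $B^2$. By the PL condition its nonzero eigenvalues are at least $\mu$. Its rank $d_0$ is therefore at most $B^2/\mu$. Split $\R^d$ into its kernel, with coordinate $z$, and its range, with coordinate $u\in\R^{d_0}$. Let $H\succeq\mu I$ be its restriction to the range.

Near $\theta_*$, the first six derivatives of $\Rs$ are bounded by $C$. The radii and derivative bounds in the implicit and inverse function theorems depend only on such operator norm bounds, and not on $d$. So, in a ball of radius $c$ around $\theta_*$, the set $\{\nabla_u\Rs=0\}$ is a graph $\theta_*+(z,\varphi(z))$. Here $\varphi$ is bounded in $C^5$, $\varphi(0)=0$ and $D\varphi(0)=0$.

This graph coincides locally with $\M$ (compare~\citep{rebjock}). Indeed, the $z$-rows of $\nabla^2\Rs(\theta_*)$ vanish. Expanding from the nearest point of $\M$ and using~\eqref{eb} gives $\|\nabla_z\Rs\|\le Cc\,\mathrm{dist}(\theta,\M)\le\frac12\|\nabla\Rs\|$ for small $c$. Thus $\nabla_u\Rs=0$ forces $\nabla\Rs=0$.

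From now on we use the coordinates $w=(z,u)$, $\|w\|\le c$, given by
\[
\Psi(z,u)=\theta_*+\big(z-D\varphi(z)^\top u,\ \varphi(z)+u\big).
\]
We have $D\Psi(0)=I$, and $\Psi$ and its inverse have four bounded derivatives. In this chart $\M=\{u=0\}$, and along $\M$ the $u$-directions span the normal space. Since $h(x;\cdot)$ vanishes on $\M$, its gradient is normal there. Hence the $C^3$ vector field $V=(D\Psi)^{-1}\nabla h$ has zero $z$-component at $u=0$.

By Taylor's formula, an SGD step reads $w^+=w+\eta(\xi-h)V+\eta^2(\xi-h)^2Q$, with $Q$ bounded and Lipschitz in $w$. Expanding $h$ and $V$ in $u$ gives
\begin{equation}\label{system}
\begin{aligned}
z^+&=z+\eta\,\xi\,a(z;x)u+\eta E^z(w;\zeta),\\
u^+&=(I-\eta H)u+\eta\,\xi\,b(z;x)+\eta W(z;\zeta)u+\eta E^u(w;\zeta).
\end{aligned}
\end{equation}
Here $a=\partial_uV^z$, $b=V^u$ and $W=H+\xi\,\partial_uV^u-V^u(\partial_uh)^\top$, all evaluated at $u=0$. These have the following properties.
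\begin{itemize}
\item The functions $a$ and $W$ are bounded in $C^2$, and $b$ is bounded in $C^3$.
\item The mean $\overline W(z)=\E W(z;\zeta)$ satisfies $\overline W(0)=0$.
\item Each of $E^z,E^u$ has the form $q_1(w;\zeta)[u,u]+\eta\xi\,q_2(w;\zeta)$, with $q_1,q_2$ bounded and Lipschitz in $w$.
\end{itemize}

\paragraph{Step 2: noise sums at a stable point.}
Split the sample into $m=\lceil\gamma n\rceil$ \emph{bundles} $S_1,\dots,S_m$ of size at most $2/\gamma$. Stability now refers to changing one bundle. A bundle contains at most one flipped label in expectation, so it is likely that each contains at most $p$.

A \emph{window} is a run of $\ell=\lfloor1/\eta\rfloor\le n$ consecutive steps. It uses each example at most twice. Number its steps from $0$, and let $\zeta_s,x_s,\xi_s$ refer to the example used at step $s$. It is likely that
\begin{equation}\label{mass}
\eta\sum_s|\xi_s|\le C\Lambda^2\gamma,\qquad
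\eta\sum_{s\text{ using }S_j}|\xi_s|\le C\Lambda^2\sigma\nu\quad\text{for every }j.
\end{equation}

Let $G_s(S;\cdot)$ be matrices of norm at most $\alpha$ that are $\alpha\nu$-stable in $S$ for each value of the second argument. We claim that it is likely that, for all $t\le\ell$,
\begin{equation}\label{basic}
\Big\|\eta\sum_{s<t}\xi_sG_s(S;x_s)\Big\|\le\Lambda^5\sigma\alpha,
\qquad
\Big\|\eta\sum_{s<t}\big(G_s(S;\zeta_s)-\E_\zeta G_s(S;\zeta)\big)\Big\|\le\Lambda^5\nu\alpha .
\end{equation}
For the first bound, multiply $y(x_s)\xi_s$ by the indicator that its bundle has at most $p$ flips, and recenter it. On a likely event this changes it by at most $2e^{-p}$. The modified noise has total absolute value at most $Cp$ in every bundle.

Group the terms by bundle. In the $j$th group, replace $S_j$ in the first argument of $G_s$ by a fixed value. Over all groups this changes the sum by at most $C\eta mp\alpha\nu$. The groups now satisfy Lemma~\ref{lem:conc} with parameters $Cp\alpha$ and $Cp\alpha\nu$. As $m\le2\nu^{-2}$, the result is $C\eta\Lambda^3\alpha/\nu\le\Lambda^5\sigma\alpha$. The second bound follows in the same way, without truncation and with $C/\gamma$ in place of $Cp$.

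We track the size and the sensitivity of a quantity $X(S)$ together. For a given $j$, write
\[
\pn X=\max\big(\|X(S)\|,\|X(S^j)\|\big)+\nu^{-1}\|X(S)-X(S^j)\| .
\]
This norm is submultiplicative. Define the sums
\begin{gather*}
\sA_t(z)=\eta\sum_{s<t}\xi_sa(z;x_s),\qquad
\sB_t(z)=\eta\sum_{s<t}\xi_sb(z;x_s),\\
\sW_t(z)=\eta\sum_{s<t}\big(W(z;\zeta_s)-\overline W(z)\big),\qquad
\sD_t(z)=\eta\sum_{s<t}\xi_sa(z;x_s)\sB_s(z).
\end{gather*}

\begin{lem}\label{lem:sums}
Let $\zt(S)$ be $\nu$-stable with $\|\zt\|\le1/L$. It is likely that, for all $j$ and $t\le\ell$, the sums evaluated at $\zt$ satisfy
\begin{equation}\label{good}
\pn{\sA_t}+\pn{\sB_t}\le L\sigma,\qquad\pn{\sW_t}\le L\nu,\qquad\pn{\sD_t}\le L\sigma^2 .
\end{equation}
\end{lem}
\begin{proof}
Since $d_0\le C$, fixing the $u$-indices splits each of $a,\nabla a,b,\nabla b,\nabla^2b,W,\nabla W$ into at most $C$ matrices. Evaluated at $\zt$, these are bounded and $C\nu$-stable. By~\eqref{basic}, it is likely that at $\zt$
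\begin{equation}\label{first}
\|\sA_t\|,\ \|\nabla\sA_t\|,\ \|\sB_t\|,\ \|\nabla\sB_t\|,\ \|\nabla^2\sB_t\|\le C\Lambda^5\sigma,
\qquad\|\sW_t\|,\ \|\nabla\sW_t\|\le C\Lambda^5\nu .
\end{equation}
By~\eqref{mass}, the first five sums are $C\Lambda^2\gamma$-Lipschitz in $z$. The last two are $C$-Lipschitz. So~\eqref{first} holds, with a larger $C$, on the ball of radius $\nu$ around $\zt$. The same is true for each sample $S^j$.

To pass from $S$ to $S^j$, first move $z$ from $\zt(S)$ to $\zt(S^j)$, and then replace the terms that use bundle $j$. The move is controlled by~\eqref{first}. The replacement costs at most $C\Lambda^2\sigma\nu$ for $\sA,\sB,\nabla\sB$, and at most $C\eta/\gamma\le C\Lambda\nu^2$ for $\sW$. Hence
\[
\pn{\sA_t}+\pn{\sB_t}+\pn{\nabla\sB_t}\le C\Lambda^5\sigma,\qquad\pn{\sW_t}\le C\Lambda^5\nu .
\]

Apply Lemma~\ref{lem:repair} to $(\sB_s,\nabla\sB_s)(\zt)$, viewed as a vector, with threshold $C\Lambda^5\sigma\nu$. Then project onto the ball of radius $C\Lambda^5\sigma$. The resulting function is $C\Lambda^6\sigma\nu$-stable and is likely to equal the original. Substitute it into $\sD_t$ and $\nabla\sD_t$, and apply~\eqref{basic} with $\alpha=C\Lambda^6\sigma$. It is then likely that $\|\sD_t\|+\|\nabla\sD_t\|\le C\Lambda^{11}\sigma^2$ at $\zt$.

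On the ball of radius $\nu$, \eqref{mass} and~\eqref{first} give $\|\nabla^2\sD_t\|\le C\Lambda^7\gamma\sigma$. Moving $z$ by $\nu$ therefore changes $\sD_t$ by at most $C\Lambda^{11}\sigma^2\nu$. Finally,
\[
\sD_t=\sum_{s<t}(\sA_{s+1}-\sA_s)\sB_s=\sum_{s<t}(\sA_t-\sA_{s+1})(\sB_{s+1}-\sB_s).
\]
Replace bundle $j$ in the increments of $\sA$ using the first form, and then in the increments of $\sB$ using the second. Each replacement costs at most $C\Lambda^2\sigma\nu\cdot\Lambda^5\sigma$. Thus $\pn{\sD_t}\le C\Lambda^{11}\sigma^2\le L\sigma^2$.
\end{proof}

\paragraph{Step 3: one window.}
The next lemma is deterministic.

\begin{lem}\label{lem:window}
Suppose that~\eqref{mass} holds for $S$ and $S^j$, and that~\eqref{good} holds. Run~\eqref{system} over the window from $(z_0,u_0)$, where $z_0=\zt$, $\pn\zt\le1/L$, $\pn{u_0}\le\rho$ and $L^3\sigma\le\rho\le L^{-3}$. Then, for all $t\le\ell$,
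\[
\pn{z_t-\zt}\le C\rho^2,\qquad\pn{u_t-(I-\eta H)^tu_0}\le C\rho/L .
\]
In particular $\pn{u_t}\le2\rho$ and $\pn{u_\ell}\le e^{-\mu/3}\rho$.
\end{lem}
\begin{proof}
Let $\omega_s=1/\nu$ if step $s$ uses bundle $j$, and $\omega_s=1$ otherwise. Let $\bar\xi_s$ be the larger value of $|\xi_s|$ in the two samples. Then
\[
\eta\sum_s\omega_s\le2,\qquad\eta\sum_s\omega_s\bar\xi_s\le L\gamma .
\]
Assume inductively that $\pn{u_s}\le2\rho$ and $\pn{z_s-\zt}\le L\rho^2$ for $s<t$. Both runs are then inside the chart.

For $G\in\{a,b,W\}$, write $G_s=G(z_s;\zeta_s)-G(\zt;\zeta_s)$. This is the integral of a Lipschitz derivative applied to $z_s-\zt$. Hence $\pn{G_s}\le C\omega_sL\rho^2$ and $\pn{\xi_sG_s}\le C\omega_s\bar\xi_sL\rho^2$. The remainders in~\eqref{system} satisfy
\[
\eta\sum_{s<t}\big(\pn{E^z_s}+\pn{E^u_s}\big)\le C(\rho^2+\eta L\gamma)\le C\rho^2 .
\]
Put $v_s=u_s-\sB_s$. From~\eqref{system},
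\begin{equation}\label{tv}
\sum_{s<t}\pn{v_{s+1}-v_s}\le C(\rho+L^2\rho^2)\le C\rho,\qquad
\sum_{s<t}\pn{u_{s+1}-u_s}\le C(\rho+L\gamma).
\end{equation}

For the slow variable we have the identity
\[
z_t-\zt=\sD_t+\sum_{s<t}(\sA_{s+1}-\sA_s)v_s+\eta\sum_{s<t}\big(\xi_sa_su_s+E^z_s\big).
\]
Sum the second term by parts, using~\eqref{good} and~\eqref{tv}. This gives
\[
\pn{z_t-\zt}\le L\sigma^2+CL\sigma\rho+CL^2\rho^3+C\rho^2\le C\rho^2 .
\]

For the fast variable, $u_{s+1}=(I-\eta H)u_s+N_{s+1}-N_s$, where
\[
N_t=\sB_t+\sum_{s<t}(\sW_{s+1}-\sW_s)u_s+\eta\sum_{s<t}\big(\overline W(\zt)u_s+W_su_s+\xi_sb_s+E^u_s\big).
\]
Since $\overline W(0)=0$, we have $\pn{\overline W(\zt)}\le C/L$. Summing by parts again,
\[
\pn{N_t}\le L\sigma+CL\nu(\rho+L\gamma)+C\rho/L+CL^2\rho^2\le C\rho/L .
\]
A last summation by parts gives $\pn{u_t-(I-\eta H)^tu_0}\le(1+\|H\|)\max_{s\le t}\pn{N_s}$. This closes the induction. The bound on $u_\ell$ follows from $\eta\ell\ge1/2$ and $H\succeq\mu I$.
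\end{proof}

\paragraph{Step 4: entering the chart.}
Let $t_0=\lceil8\log L/(\mu\eta)\rceil$. Within distance one of the path $(\bar\theta_t)$, the stochastic gradient $g(\theta;\zeta)=(h-\xi)\nabla h$ is bounded and Lipschitz. The sum
\[
\eta\sum_{s<t}\big(g(\bar\theta_s;\zeta_{i_s})-\nabla\Rs(\bar\theta_s)\big),
\]
grouped by example, has independent centered terms. By Lemma~\ref{lem:conc} with $\beta=0$, it is likely to have norm at most $L/\sqrt n$ for all $t\le t_0$.

Since $e^{C\eta t_0}\le L^C$, Gr\"onwall's inequality gives $\|\theta_t-\bar\theta_t\|\le L^C/\sqrt n\le L^{-4}$ for $t\le t_0$. Applied to the runs on $S$ and $S^j$, it also gives $\|\theta_{t_0}(S)-\theta_{t_0}(S^j)\|\le L^C\eta/\gamma\le L^C\nu^2$. With~\eqref{pop}, this proves the theorem for $t\le t_0$. It also shows that it is likely that the coordinates of $\theta_{t_0}$ satisfy $\pn{w_{t_0}}\le L^{-3}$ for all $j$.

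\paragraph{Step 5: all windows.}
We define an auxiliary process for \emph{every} sample. Let $(Y_0,U_0)=w_{t_0}$ if $\theta_{t_0}$ is in the chart, and $(Y_0,U_0)=0$ otherwise. Given $(Y_k,U_k)$, proceed as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:repair} to $Y_k$ with threshold $2L^{-3}\nu$, and project onto the ball of radius $2L^{-3}$. Call the result $\zt_k$.
\item Run the $k$th window after $t_0$ from $(\zt_k,U_k)$. If the run stays in the chart and ends at $(z,u)$, set $Y_{k+1}=Y_k+z-\zt_k$ and $U_{k+1}=u$. Otherwise set both to zero.
\end{enumerate}
We do this for $k\le L^{-10}\sigma^{-2}$. Since $\|Y_k\|\le C(k+1)$, the parameter $\Gamma$ of Lemma~\ref{lem:repair} is polynomial in $n$.

Each $\zt_k$ is $\nu$-stable and satisfies $\pn{\zt_k}\le1/L$, whatever happened in earlier windows. Lemma~\ref{lem:sums} therefore applies to each window separately. By a union bound, it is likely that~\eqref{mass}, \eqref{good} and the conclusion of Step~4 hold for all $k$ and $j$. This event does not require any of the identities $\zt_k=Y_k$.

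On this event, Lemma~\ref{lem:window} and induction give
\[
\pn{U_k}\le\rho_k:=\max\big(L^{-3}e^{-\mu k/3},\,L^3\sigma\big),\qquad
\pn{Y_k}\le L^{-3}+C\sum_{i<k}\rho_i^2\le2L^{-3}.
\]
The second bound controls the number $q$ in Lemma~\ref{lem:repair} for every $k$. It is therefore likely that $\zt_k=Y_k$ for all $k$. In that case the auxiliary process is the SGD trajectory itself.

During window $k$ we then have $\mathrm{dist}(\theta_t,\M)\le C\rho_k\le Ce^{-\mu\eta t/3}+CL^3\sigma$. The windows cover at least $\ell L^{-10}\sigma^{-2}\ge n^2/(\gamma\Lambda^{122})$ steps. Since $|h|\le B\,\mathrm{dist}(\cdot,\M)$, the theorem holds with $c_0=122$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The model records the sample during the first epoch, at a polynomially small scale. The drift caused by label noise then amplifies the record until a function with bounded derivatives can read it. After that, the model treats the training inputs differently from all other inputs.

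We reuse letters from the previous proof. Put
\[
\Lambda=\log n,\qquad\sigma=\sqrt{\gamma/n},\qquad\varepsilon=\Lambda^4\sigma,\qquad\kappa=\Lambda^{-2},\qquad t_{\max}=\Lambda^6n^2/\gamma .
\]
Then $\varepsilon=o(\gamma)$ and $t_{\max}\le n^3$. Inputs are uniform on a set of $N=2n^3$ points, divided into halves $X_1$ and $X_2$. The labeling $y$ is arbitrary. We absorb the sign $y(x)$ into $h$ and $\xi$, so that $f=y\,(1-\gamma+h)$ and $\xi\in\{\gamma,\gamma-2\}$. Write $x_t,\xi_t$ for the example used at step $t$, and $\Delta$ for a one-step increment. Then $\Delta\theta_t=\eta\rho_t\nabla h(x_t;\theta_t)$, where $\rho_t=\xi_t-h(x_t;\theta_t)$.

\paragraph{Step 1: separating the possible samples.}
A \emph{pattern} is a vector $\pi\in\{0,\pm1\}^N$ with exactly $n$ nonzero entries. Let $D=CN$ for a large absolute constant $C$, and put
\[
e_1(\pi)=(\sqrt n,\pi,0,\dots,0)/\sqrt{2n}\in\R^D .
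\]
These are unit vectors, and the sine of the angle between any two is at least $1/\sqrt{2n}$.

Given the vectors $e_j(\pi)$, choose a linear map $G_j:\R^D\otimes\R^D\to\R^D$ with two properties. First, $\|G_j(z\otimes z')\|\le C\|z\|\|z'\|$ for all $z,z'$. Second, $G_j$ preserves lengths to within $1\%$ on every plane spanned by two of the tensors $e_j(\pi)^{\otimes2}$. A matrix with independent $N(0,1/D)$ entries has both properties with positive probability, by a net argument and a union bound over at most $9^N$ planes. Put
\[
\psi_j(z)=\frac{G_j(z\otimes z)}{\|G_j(z\otimes z)\|},\qquad e_{j+1}(\pi)=\psi_j(e_j(\pi)).
\]
Tensor squaring turns a sine $s$ into $s\sqrt{2-s^2}$, and $G_j$ multiplies it by at least $(0.99/1.01)^2$. The new sine is thus at least $\min(1.2s,0.6)$. For some $J=O(\Lambda)$, the vectors $e_J(\pi)$ are at pairwise distance at least $0.6$.

\paragraph{Step 2: the model.}
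Let $\bar r=\lceil\log(\Lambda^2/\sigma)\rceil=O(\Lambda)$. Fix the following nondecreasing smooth functions, with derivatives of each order bounded by absolute constants:
\begin{itemize}
\item $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$;
\item $\chi(s)=s$ on $[-3,3]$, and $|\chi|\le4$;
\item for $l\in\{3,\bar r\}$: $\phi_l\ge0$, $\phi_l(s)=s+2$ on $[-1,l]$, and $\phi_l'=0$ outside $[-2,l+1]$;
\item $g$ on $[0,\infty)$: $g(s)=s^2/2$ on $[0,\frac12]$, $g'\ge\frac12$ on $[\frac12,3]$, and $g'=0$ on $[4,\infty)$;
\item $k=0$ on $(-\infty,1]$, $k'=1$ on $[2,\bar r]$, $k'=0$ on $[\bar r+1,\infty)$, and $k'\le1$.
\end{itemize}
The parameters are $u,v,r\in\R$, a record $o\in\R^N$, and $z_1,\dots,z_J\in\R^D$. Put
\[
\delta_0=n^{-2A-3},\qquad\tau=\delta_0n^{-10},\qquad\delta=\tau\delta_0^2/(8n^2),\qquad Q(o)_x=\alpha(o_x/\delta)-\alpha(-o_x/\delta).
\]
Extend $e_1$ to $\R^N$ by its formula, and define
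\begin{align*}
U={}&\tau_1\,\alpha\big(\|Q(o)\|^2-n+2\big)\big(1-\alpha(2\|z_1\|)\big)\langle z_1,e_1(Q(o))\rangle+g(\|z_1\|)\\
&+\sum_{j<J}\alpha(\|z_j\|)\,K_j\,\phi_3\big(\langle z_{j+1},\psi_j(z_j)\rangle\big)+\kappa\,\alpha(\|z_J\|)\phi_{\bar r}(r),\\
K_j={}&\alpha\big(4\|G_j(z_j\otimes z_j)\|/\|z_j\|^2\big)\big(1-\alpha(\|z_{j+1}\|/5)\big).
\end{align*}
A product is zero wherever one of its cutoff factors vanishes. Here $\tau_1$ is a negative power of $n$, so small that the first term and its first six derivatives are at most $1/n$. The map $\psi_j$ is homogeneous of degree zero, and its derivatives are bounded on the support of $\alpha(\|z_j\|)K_j$. Hence $U$ and its first six derivatives are $O(\Lambda)$. The function $q=e^{-\kappa U}$ therefore equals $1+o(1)$, and its derivatives are $o(1)$.

The functions
\[
\beta_\pi=\alpha(\|z_J\|)\Big(1-\alpha\big(10\,\big\|z_J/\|z_J\|-e_J(\pi)\big\|\big)\Big)
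\]
have bounded derivatives and disjoint supports. Let $c_\pi(x)=\frac34(\gamma-2)$ if $\pi_x=-1$. If $\pi_x=1$, let $c_\pi(x)=\frac34\gamma$ on $X_1$ and $c_\pi(x)=0$ on $X_2$. The model is
\[
h(x;\theta)=\tau\chi(u)^2\sin o_x+
\begin{cases}
u+\chi(u)(q-1)-3\alpha(v)+\sum\limits_{\pi:\pi_x\ne0}\beta_\pi\,\alpha(v)\big(3+c_\pi(x)\big),&x\in X_1,\\[2mm]
v+\sum\limits_{\pi:\pi_x\ne0}\beta_\pi\big[\chi(v)(e^{-k(r)}-1)+\alpha(v)c_\pi(x)\big],&x\in X_2 .
\end{cases}
\]
Initially $u=u_0\in[0,1/n]$, chosen in Step~4, and all other parameters are zero. Assumption~\ref{ass}(i) holds with an absolute constant $B$.

To check (ii), put $s=\|(u,v)\|$. Since $h=0$ when $u=v=0$, we have $|h|\le Cs$ and $\Rs\le Cs^2$. At any $\theta$, the sums over $\pi$ affect at most $n$ inputs, of total mass $o(1)$. On the other inputs, $h$ equals $u-3\alpha(v)$ or $v$, up to $o(1)s$ in value and $o(1)$ in the gradient with respect to $(u,v)$. Thus
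\[
\nabla_{u,v}\Rs=\frac12\begin{pmatrix}1&0\\-3\alpha'(v)&1\end{pmatrix}\begin{pmatrix}u-3\alpha(v)\\v\end{pmatrix}+o(1)s .
\]
The matrix has a bounded inverse, and $\alpha(v)\le|v|$. So $\|\nabla\Rs\|\ge cs$, which gives (ii) with an absolute constant $\mu$.

\paragraph{Step 3: the good event.}
For $i=1,2$, let $Z_i$ be the sum of $\xi$ over the training examples in $X_i$. Put
\[
\one^i_t=\one[x_t\in X_i],\qquad\Xi^i_t=\sum_{s<t}(\xi_s\one^i_s-Z_i/n).
\]
The sum $\Xi^i_t$ vanishes at the end of each epoch. By Bernstein's inequality and union bounds, the following hold with probability $1-o(1)$:
\begin{itemize}
\item the training inputs are distinct;
\item each half contains at least $n/3$ of them, and between $\gamma n/8$ and $\gamma n$ flipped labels;
\item $|Z_i|,|\Xi^i_t|\le\Lambda\sqrt{\gamma n}$ for all $t\le t_{\max}+1$.
\end{itemize}
By the Berry--Esseen theorem, $Z_2/n\ge\sigma/\Lambda$ with probability $\frac12-o(1)$. We work on the intersection of these events. Let $\pi^*$ be the pattern that equals $\mathrm{sign}\,\xi$ on the training inputs.

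We will use the following fact. Suppose that $|w_0|\le1/n$ and
\begin{equation}\label{ou}
\Delta w_t=\eta\one^i_t\,b_t(m_t\xi_t-b_tw_t)+O(\tau),
\end{equation}
where $b_t\in[e^{-20},2]$, $|m_t|\le1$, and both change by $O(\eta)$ per step. Then $|w_t|\le\varepsilon$. Indeed, $\bar w_t=w_t-\eta b_tm_t\Xi^i_t$ satisfies $\bar w_{t+1}=(1-\eta b_t^2\one^i_t)\bar w_t+O(\eta\Lambda^2\sigma)$. Each epoch contracts $\bar w$ by a constant factor and adds $O(\Lambda^3\sigma)$.

Let $t_*$ be the first time at which $v\ge2$. All assertions below are proved by induction on $t\le\min(t_*,t_{\max})$. While $|u|,|v|\le3$, a step moves $\theta$ by $O(\eta)$.

\paragraph{Step 4: recording the sample.}
As long as $r<1$ and $v<1$, the model is $uq$ on $X_1$ and $v$ on $X_2$, plus the term $\tau\chi(u)^2\sin o_x$. Thus~\eqref{ou} gives $|u|,|v|\le\varepsilon$. In particular $\rho_t$ has the sign of $\xi_t$, and $|\rho_t|\ge\gamma/2$.

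During the first epoch, fewer than $n$ entries of $o$ are nonzero before each step. So $q=1$, and neither $r$ nor any $z_j$ moves. Up to $O(n\tau)$, the variable $u_t$ is an affine function of $u_0$ with slope at least $(1-\eta)^n\ge n^{-2A}$. For $u_0$ uniform on $[0,1/n]$, all $n$ of these affine functions exceed $2\delta_0$ in absolute value with probability at least $1-4/n$. Fix a $u_0$ for which this holds with the same probability over the sample. This choice does not depend on the order. Add this event to those of Step~3.

Then $|u_t|\ge\delta_0$ throughout the first epoch. The first visit to a training input $x$ gives $\pi^*_xo_x\ge\eta\gamma\tau\delta_0^2/2>2\delta$. We always have $|o_x|<1$, so later visits increase $\pi^*_xo_x$ as long as $r,v<1$. From time $n$ on, and while $r,v<1$, the map $Q$ is therefore constant and equal to $\pi^*$ near the iterate.

\paragraph{Step 5: amplifying the record.}
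Let $\lambda_t=-\kappa\eta\rho_tu_tq_t\one^1_t$. While $r,v<1$, the variables $(z_1,\dots,z_J,r)$ move by $\lambda_t\nabla U$.

They stay on the lines $z_j=r_je_j(\pi^*)$. To see this, note that on these lines $K_j$ is locally equal to one whenever $\|z_j\|\ge1$ and $\|z_{j+1}\|<5$. The only contribution to $\nabla_{z_j}U$ that might not be parallel to $e_j(\pi^*)$ is a multiple of
\[
D\psi_j(z_j)^\top z_{j+1}=r_{j+1}D\psi_j(z_j)^\top\psi_j(z_j).
\]
It vanishes because $\|\psi_j\|\equiv1$. Hence $\Delta r_j=\lambda_tU_j$, where $U_j=\partial U/\partial r_j$. As $U_j=0$ for $r_j\in[4,5]$, every $r_j$ stays below $5$.

Define a clock $T_t=\frac\kappa2\sum_{s<t}(\Delta u_s)^2$. Since $\Delta u_t=\eta\rho_tq_t\one^1_t+O(\tau)$,
\begin{equation}\label{clock}
\lambda_t=-\kappa u_t\Delta u_t+O(\tau)=\Delta T_t-\tfrac\kappa2\Delta(u_t^2)+O(\tau).
\end{equation}
The flipped examples in $X_1$ advance the clock by at least $c\kappa\gamma/n$ per epoch. Also,
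\[
\sum_{t\le t_{\max}}\eta(|\xi_t|+\varepsilon)=O(n\Lambda^7),\qquad\text{so}\qquad\varepsilon^2\sum_t|\lambda_t|=o(1),\qquad\sum_t\lambda_t^2=o(1).
\]
Each $U_j$ depends on at most three of the scalar coordinates, and $|\Delta U_j|\le C|\lambda_t|$. Summing~\eqref{clock} by parts gives, for $n\le t\le t'$,
\begin{equation}\label{progress}
r_j(t')-r_j(t)=\sum_{t\le s<t'}U_j\,\Delta T_s+o(1).
\end{equation}
The same holds for $r$, with $\partial U/\partial r\in[0,\kappa]$ in place of $U_j$.

While $|r_1|\le\frac12$ we have $U_1=r_1+\tau_1$, so each step multiplies $r_1+\tau_1$ by $1+\lambda_t$. By~\eqref{clock}, $r_1$ reaches $\frac12$ within $\log(1/\tau_1)+1$ clock units. All $U_j$ are nonnegative along the trajectory, so by~\eqref{progress} no $r_j$ ever drops by more than $o(1)$. Moreover, $U_1\ge\frac14$ for $r_1\in[\frac14,3]$, and $U_{j+1}\ge1$ when $r_j\ge2$ and $r_{j+1}\in[-1,3]$.

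After $O(\Lambda)$ clock units we thus have $r_j\ge3-o(1)$ for all $j$. During this time $r=O(\kappa\Lambda)+o(1)=o(1)$, so the conditions $r,v<1$ remain in force.

\paragraph{Step 6: memorization.}
Once all $r_j>2$, the first term of $U$ vanishes, the $U_j$ do not depend on $r$, and $\beta_{\pi^*}=1$ near the iterate. Write $a=e^{-k(r)}$ and $c(x)=c_{\pi^*}(x)$. Up to the term with coefficient $\tau$, the model on \emph{training} inputs is now
\[
h=uq+\tfrac34\alpha(v)\xi\quad\text{on }X_1,\qquad h=va+\alpha(v)c(x)\quad\text{on }X_2 .
\]
Applying~\eqref{ou} with $m_t=1-\frac34\alpha(v_t)$ shows that $|u|\le\varepsilon$ persists. Flipped examples in $X_1$ still have $|\rho_t|\ge\frac15$. Hence the lower bound on the clock rate, \eqref{clock} and~\eqref{progress} remain valid, and all $r_j$ stay above $2$. The remaining updates are
\begin{equation}\label{final}
\Delta r_t=\kappa\lambda_t\phi_{\bar r}'(r_t)-\one^2_t\eta\rho_tv_ta_tk'(r_t),\qquad
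\Delta v_t=\one^2_t\eta\rho_ta_t+P_t,
\end{equation}
where $P_t=\eta\rho_t\alpha'(v_t)c(x_t)$. This term vanishes unless $v_t>1$, and it is never negative. Indeed, on $X_1$ the residual has the sign of $\xi_t$, and on flipped examples of $X_2$ it is negative when $v_t>1$.

\emph{The variable $v$ stays above $-o(1)$.} Put $\bar v_t=v_t-\eta a_t\Xi^2_t$. On $X_2$ we have $c(x)\le0$, so $\rho_t\ge\xi_t-v_ta_t-O(\tau)$. By~\eqref{final}, $|\Delta a_t|\le C\eta a_t(\varepsilon+\one^2_ta_t|v_t|)$. Since $\eta|\Xi^2_{t+1}|\le\varepsilon$ and $\varepsilon^2=o(\sigma/\Lambda)$,
\begin{equation}\label{drift}
\Delta\bar v_t\ge\eta a_t\Big[\frac{\sigma}{2\Lambda}-\one^2_ta_t\big(v_t+C\varepsilon|v_t|\big)\Big].
\end{equation}
The right side is positive whenever $v_t\le0$. Hence $-o(1)\le v_t<2$ before $t_*$.

\emph{The variable $r$ reaches $\bar r$.} Until $r$ first exceeds $20$, \eqref{ou} gives $|v|\le\varepsilon$, so $P_t=0$. The second term of $\Delta r_t$ is then
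\[
-k'(r_t)v_t\Delta v_t=\tfrac12k'(r_t)\big[(\Delta v_t)^2-\Delta(v_t^2)\big].
\]
In this range $|\Delta r_t|\le C\eta\varepsilon(|\xi_t|+\varepsilon)$. Summation by parts, as in~\eqref{progress}, gives $r_{t'}-r_t\ge\kappa(T_{t'}-T_t)-o(1)$. So $r$ passes $20$ within $O(1/\kappa)$ clock units, and does so before $t_*$.

When $r_t\in[2,\bar r]$, \eqref{final} gives the exact identity
\[
\Delta\big(r_t+\tfrac12v_t^2\big)=\kappa\lambda_t+v_tP_t+\tfrac12(\Delta v_t)^2\ge\kappa\lambda_t .
\]
Over any stretch of time spent in this interval, $r_{t'}-r_t\ge\kappa(T_{t'}-T_t)-3$. Thus $r$ stays above $16$. Unless $t_*$ comes first, $r$ reaches $\bar r$ within $O(\bar r/\kappa)=O(\Lambda^3)$ clock units and then stays above $\bar r-4$. All stages so far take $O(\Lambda^5n/\gamma)$ epochs.

\emph{The variable $v$ reaches $2$.} For $r\ge\bar r-4$ we have $a=\Theta(\sigma/\Lambda^2)$. Then~\eqref{drift} gives $\Delta\bar v_t=\Omega(\eta\sigma^2/\Lambda^3)$. So $v$ reaches $2$ within $O(\Lambda^3n^2/\gamma)$ further steps. This proves that $t_*\le t_{\max}$.

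At time $t_*$ we have $\alpha(v)=1$, $|u|\le\varepsilon$ and $\tau\ll va\le3e^{-14}$. The value of $yf=1-\gamma+h$ is therefore as follows.
\begin{itemize}
\item On a flipped example it is at most $1-\gamma-\frac34(2-\gamma)+0.01<0$.
\item On an unflipped example it is $1-\gamma/4+o(1)$ or $1-\gamma+va+O(\tau)$, which is positive.
\item On an unseen input of $X_1$ it is $-2-\gamma+o(1)<0$.
\end{itemize}
So all training labels are fitted, and the test error is at least $\frac12-n/N$. The events we used have probability $\frac12-o(1)\ge\frac13$. \qed

\section{Conclusions}
Under smoothness and a population PL condition, the clean stage of SGD is guaranteed to last $\widetilde\Theta(n/\gamma)$ epochs and no longer. This turns the two phenomena proposed in~\citep{xu} into matching upper and lower bounds, with no hypothesis on the trajectory.

The result has limits. We use six derivatives and have not optimized the logarithmic factors. The PL condition requires the model to represent the regression function exactly, and it bounds the rank of the Hessian at a minimizer by $B^2/\mu$. Theorem~\ref{thm:lower} shows that this does not prevent memorization, but its model is artificial and is shown to fail only at some iterate. It remains open to find the least smoothness under which the horizon $n/\gamma$ holds, and to determine the horizon for standard architectures that do not satisfy the PL condition.

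\end{document}
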